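\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\saw}{\operatorname{saw}}

\begin{document}

\title{The worst-case far tail of Student's statistic\\ for symmetric i.i.d.\ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract.} Suppose that $X,X_1,X_2,\ldots$ are independent, identically distributed and symmetric, and write $S_n=\sum_{i=1}^nX_i$, $V_n^2=\sum_{i=1}^nX_i^2$. No moment or domain of attraction condition is imposed. We show that, as $x\to\infty$, uniformly in $n$ and in the distribution of $X$,
$$
\frac{P(S_n/V_n\ge x)}{1-\Phi(x)}\le 1+(1+o(1))\Big(\frac{x}{\sqrt n}+\frac{3}{\pi^2x^2}\,e^{-\pi^2x^2}\Big),
$$
and that the constants in both terms are best possible. The second term gives, as $x\to\infty$, the largest relative excess over the normal tail among all self-normalized symmetric L\'evy processes. We also construct one symmetric population for which the upper limit of the rejection probability of Student's test exceeds the nominal level at every critical value $x>0$. If $X$ is also unimodal and $x$ exceeds an absolute constant, both terms can be dropped.
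\end{minipage}
\end{center}

\bigskip

\section{Introduction}

In what follows $X,X_1,X_2,\ldots$ are independent and identically distributed (i.i.d.) random variables, and
$$
S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad n\ge1 .
$$
A ratio $0/0$ is read as zero. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\Psi=1-\Phi$. Student's statistic $T_n$ is an increasing function of $S_n/V_n$, and for $x>0$, $n\ge2$ [cf.\ Efron (1969)]
\begin{equation}\label{student}
\{T_n\ge x\}=\{S_n/V_n\ge x_n\},\qquad x_n=x\sqrt{n/(n+x^2-1)} .
\end{equation}
The large-sample test that rejects when $T_n\ge x$ has nominal level $\Psi(x)$.

The limit theory of $S_n/V_n$ is well understood. The limit is standard normal exactly when $X$ is centered and in the domain of attraction of the normal law [Gin\'e, G\"otze and Mason (1997)]. Logan, Mallows, Rice and Shepp (1973) found the limits that arise under stable attraction, and Chistyakov and G\"otze (2004) proved that there are no other nontrivial ones. A general $X$ lies in no domain of attraction, and then one has to pass to subsequences. For these, Cs\"org\H{o} and Hu (2012, Theorem 2.2) obtained the following result.

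\medskip
\noindent{\bf Theorem A} {\it Let $Z$ be a L\'evy process whose quadratic variation $[Z]_1$ is a.s.\ nonzero. If $S_{m_n}/b_n$ converges in distribution to $Z(1)$ for some $m_n\to\infty$ and $b_n>0$, then $S_{[m_nt]}/V_{m_n}$ converges weakly in $D[0,1]$ to $Z(t)/\sqrt{[Z]_1}$.}
\medskip

Every symmetric infinitely divisible law is such a limit of $S_{m_n}/b_n$ for some symmetric $X$ [cf.\ Feller (1971), Section XVII.9]. A statistician who knows only that the population is symmetric therefore faces the whole family of laws of $Z(1)/\sqrt{[Z]_1}$, and needs to know whether the normal critical values protect against all of them.

Since Hotelling (1961) and Efron (1969) it has been widely believed that long symmetric tails make Student's test conservative at small levels; see also Benjamini (1983). For scale mixtures of centered normal laws, Bakirov and Sz\'ekely (2006) proved that the worst-case rejection probability tends to $\Psi(x)$ when $x\ge\sqrt3$ [see also Sz\'ekely (2006)]. This covers the symmetric stable laws, and hence the limits for all symmetric $X$ in a domain of attraction.

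For arbitrary symmetric $X$, the usual method is Efron's. One conditions on $|X_1|,\ldots,|X_n|$ and bounds the resulting weighted sum of random signs. After the work of Eaton (1974) and Pinelis (1994), this has led to the two bounds below. The first is due to Bentkus and Dzindzalieta (2015). The second is due to Pinelis (2012), and confirmed a conjecture of Efron.

\medskip
\noindent{\bf Theorem B} {\it If $X$ is symmetric, then for all $n\ge1$ and $x>0$,}
$$
P(S_n/V_n\ge x)\le 3.18\,\Psi(x),\qquad P(S_n/V_n\ge x)\le\Psi(x)\Big(1+\frac{14.11}{x}\Big).
$$

These bounds make no use of the common distribution of the summands, and they do not improve as $n$ grows. The Cram\'er type theorems of Jing, Shao and Wang (2003) do improve with $n$, as do their recent counterparts for maxima in Liu, Shao, Shi and Xu (2026). Their error terms, however, depend on truncated moments of $X$, and are small only where the normal approximation is valid. Neither approach decides whether Student's test is asymptotically conservative for all symmetric populations.

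We show that it is not, at any critical value $x>0$, and we find the exact asymptotics of the worst failure as $x\to\infty$. The largest relative excess over $\Psi(x)$ turns out to be of order $x^{-2}e^{-\pi^2x^2}$ (cf.\ Corollary \ref{cor1}). This follows from a finite-sample inequality, Theorem \ref{th1}, which holds uniformly over all symmetric distributions.

\section{Main results}

Put
$$
\delta(x)=\frac{3}{\pi^2x^2}\,e^{-\pi^2x^2},\qquad x>0 .
$$
We begin with the upper bound.

\begin{thm}\label{th1}
For every $\varepsilon>0$ there is a constant $x_\varepsilon$, depending only on $\varepsilon$, such that for every symmetric $X$, all $n\ge1$ and all $x\ge x_\varepsilon$,
\begin{equation}\label{main}
P(S_n/V_n\ge x)\le\Psi(x)\Big\{1+(1+\varepsilon)\Big(\frac{x}{\sqrt n}+\delta(x)\Big)\Big\}.
\end{equation}
\end{thm}

Symmetry cannot be weakened to $EX=0$, since $S_n/V_n$ is not even stochastically bounded uniformly over centered laws with finite variance [cf.\ Novak (2020)].

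To show that (\ref{main}) is sharp, let $X^*$ be symmetric with
\begin{equation}\label{star}
P(|X^*|=b_j)=2^{-j^2},\qquad b_j=(j!\,2^{j^2})^{1/2},\qquad j\ge1,
\end{equation}
and with the remaining mass at zero. Then $E|X^*|^r<\infty$ for all $0<r<2$. Let $G$ be a standard normal variable independent of $X^*$.

\begin{thm}\label{th2}
\begin{enumerate}
\item[(a)] Let $P(X=1)=P(X=-1)=1/2$. There are integers $n=n(x)$ such that, as $x\to\infty$, we have $\delta(x)=o(x/\sqrt n)$ and
$$
P(S_n/V_n\ge x)=\Psi(x)\{1+(1+o(1))\,x/\sqrt n\}.
$$
\item[(b)] Let $X=X^*$ or $X=X^*+G$. Then
\begin{equation}\label{strict}
\limsup_{n\to\infty}P(S_n/V_n\ge x)>\Psi(x)\qquad\mbox{for every }x>0,
\end{equation}
and, as $x\to\infty$,
\begin{equation}\label{floor}
\limsup_{n\to\infty}P(S_n/V_n\ge x)=\Psi(x)\{1+(1+o(1))\,\delta(x)\}.
\end{equation}
Both statements remain true with $T_n$ in place of $S_n/V_n$.
\end{enumerate}
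\end{thm}

Thus neither $x/\sqrt n$ nor $\delta(x)$ in (\ref{main}) can be multiplied by a constant smaller than one. The example $X^*+G$ shows that a smooth density does not remove the term $\delta(x)$.

Consider now the pointwise and the uniform asymptotic size of Student's test,
$$
A_1(x)=\sup_X\limsup_{n\to\infty}P(T_n\ge x),\qquad A_2(x)=\limsup_{n\to\infty}\sup_XP(T_n\ge x),
$$
with suprema over all symmetric $X$. For the limit laws in Theorem A, put
$$
A_3(x)=\sup_ZP\big(Z(1)/\sqrt{[Z]_1}\ge x\big),
$$
with the supremum over all symmetric L\'evy processes.

\begin{cor}\label{cor1}
For $i=1,2,3$ we have $A_i(x)>\Psi(x)$ for every $x>0$, and
$$
\frac{A_i(x)}{\Psi(x)}-1\sim\frac{3}{\pi^2x^2}\,e^{-\pi^2x^2},\qquad x\to\infty .
$$
\end{cor}

By symmetry, the two-sided test has the same relative excess. Since $\Psi(x+h)\le e^{-xh}\Psi(x)$ for $h\ge0$, the critical value $x+2\delta(x)/x$ gives uniform asymptotic size at most $\Psi(x)$ for all large $x$.

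The form of $\delta(x)$ comes from two competing effects. Suppose that the sample is dominated by a Poisson number $N$ of observations of equal modulus, with $EN=\lambda$. Then $S_n/V_n$ behaves like a sum of $N$ random signs divided by $\sqrt N$. The negative fourth cumulant lowers the tail by a relative amount $x^4/(12\lambda)$. The lattice structure of the sum adds an oscillation, which the randomness of $\sqrt N$ damps to the relative amplitude $xe^{-\pi^2x^2/2}/(\pi\sqrt\lambda)$. The maximum over $\lambda$ of the second quantity minus the first is $\delta(x)$.

Damped oscillations of this kind were discovered by G\"otze and van Zwet (2006) for self-normalized sums from a fixed law on $\{-1,0,1\}$, and Lemma \ref{poisson} below is a Poisson counterpart of their expansion. Most of our work lies in showing that, for large $x$, no symmetric population does asymptotically worse.

A symmetric law is {\it unimodal} if, apart from a possible atom at zero, it has a density that is nonincreasing on $(0,\infty)$. For such laws the oscillation disappears, and the normal tail is an exact bound at every sample size.

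\begin{thm}\label{th3}
There is an absolute constant $x_0$ such that for every symmetric unimodal $X$, all $n\ge1$ and all $x\ge x_0$,
$$
P(S_n/V_n\ge x)\le\Psi(x).
$$
\end{thm}

We have not evaluated $x_\varepsilon$ or $x_0$, so our upper bounds make no assertion at conventional values such as $x=1.96$. The strict inequalities in (\ref{strict}) and Corollary \ref{cor1} do hold there.

All of these results are proved in Section \ref{proofs}.

\section{Proofs}\label{proofs}

The letters $C,c$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. In the proofs of the upper bounds $x$ is large, and $o(1)$ refers to $x\to\infty$, uniformly in $n$ and in the distributions involved.

Theorem \ref{th1} requires five lemmas. The first two are analytic.

\begin{lemma}\label{smooth}
Let $\rho$ be a finite positive measure on ${\bf R}$ and $f(t)=\int e^{itu}\rho(du)$. For $x,\tau>0$,
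\begin{equation}\label{sm1}
\int_{[0,\infty)}e^{-xu}\rho(du)\le\frac1{2\pi}\int_{-\tau}^\tau\frac{f(t)}{x+it}\,dt+\Big(\frac1{2\tau}+\frac{x}{\tau^2}\Big)\int_{-\tau}^\tau|f(t)|\,dt .
\end{equation}
Moreover, every closed interval $I$ of length $1/\tau$ satisfies
\begin{equation}\label{sm2}
\rho(I)\le\frac C\tau\int_{-\tau}^\tau|f(t)|\,dt .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof.]
Graham and Vaaler (1981) proved that, for $a>0$, the function $e^{-au}{\bf 1}(u\ge0)$ has an entire majorant of exponential type at most $2\pi$ whose integral over ${\bf R}$ is $(1-e^{-a})^{-1}$. Take $a=2\pi x/\tau$ and rescale. Then $h(u)=e^{-xu}{\bf 1}(u\ge0)$ has a continuous integrable majorant $H$ such that $\widehat H(t)=\int e^{-itu}H(u)\,du$ vanishes for $|t|\ge\tau$, and
$$
\Big|\widehat H(t)-\frac1{x+it}\Big|\le\int(H-h)=\frac{2\pi}\tau\Big(\frac1{1-e^{-a}}-\frac1a\Big)\le\frac{2\pi}\tau\Big(\frac12+\frac a{12}\Big).
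$$
Since $\int h\,d\rho\le\int H\,d\rho=(2\pi)^{-1}\int_{-\tau}^\tau\widehat Hf$, we get (\ref{sm1}). For (\ref{sm2}), translate $\rho$ and take $x=\tau$.
\end{proof}

\begin{lemma}\label{peak}
Let $\nu$ be a finite positive measure with bounded support, and put
$$
v=\int y^2\nu(dy),\qquad k=\int y^4\nu(dy),\qquad \psi(t)=\int(1-\cos ty)\,\nu(dy).
$$
\begin{enumerate}
\item[(a)] For all $a>0$ and real $t$, $\ \psi(t)+akt^4\ge(4\pi^2a-8\pi^6a^2)\,vt^2$.
\item[(b)] If $I$ is an interval with $w:=v-k|I|^2/12>0$, then for all $\theta>0$,
$$
\int_Ie^{-\theta\psi(t)}dt\le\sqrt{2\pi/(\theta w)} .
$$
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof.]
For (a) it suffices to show that, for $u>0$,
$$
u^{-2}(1-\cos u)+au^2\ge4\pi^2a-8\pi^6a^2 .
$$
This is clear for $u\ge2\pi$. For $u\le\pi$ the left side is at least $2/\pi^2$, while the right side never exceeds $1/(2\pi^2)$. For $u=2\pi-d$ with $0\le d\le\pi$, the left side is at least $d^2/(2\pi^4)+4\pi^2a-4\pi ad$, and the minimum of this expression over real $d$ is the right side.

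For (b) we compare level sets, in the spirit of Hal\'asz (1977). The function $\sqrt\psi$ is even and subadditive, because $2\psi(t)=\int|e^{ity}-1|^2\nu(dy)$. Also, $1-\cos u\ge u^2/2-u^4/24$ gives $\psi(t-t')\ge w(t-t')^2/2$ for $t,t'\in I$. Hence $\{t\in I:\psi(t)\le r\}$ has diameter at most $2\sqrt{2r/w}$, which is the length of $\{t\in{\bf R}:wt^2/2\le r\}$. Therefore $\int_Ie^{-\theta\psi}\le\int_{\bf R}e^{-\theta wt^2/2}dt$.
\end{proof}

Next we condition on the largest observation, as in Darling (1952). Let $n\ge2$ and $m=n-1$. We call independent symmetric variables $\xi_0,\ldots,\xi_m$ a {\it capped sample} if $|\xi_0|=\eta$ for a constant $\eta>0$, the variables $\xi_1,\ldots,\xi_m$ are copies of one variable $\xi$ with $|\xi|\le\eta$, and $\eta^2+mE\xi^2=1$. For a capped sample put
$$
S=\sum_{j=0}^m\xi_j,\qquad V^2=\sum_{j=0}^m\xi_j^2,\qquad \kappa=\sum_{j=0}^mE\xi_j^4 .
$$
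We have $\kappa\ge\eta^4$, and $\kappa\ge1/n$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{cap}
Let $X$ be symmetric, $n\ge2$ and $x>0$. Then $P(S_n/V_n\ge x)$ is at most the supremum of $P(S\ge xV)$ over capped samples of size $n$. If $X$ is unimodal, the supremum may be restricted to unimodal $\xi$.
\end{lemma}

\begin{proof}[\bf Proof.]
Write $X_j=\epsilon_jQ(U_j)$, where $Q$ is the quantile function of $|X|$, the $U_j$ are uniform on $(0,1)$, the $\epsilon_j$ are random signs, and all are independent. Condition on $\max_jU_j=u$ and on the index of the maximum. The other $U_j$ are then i.i.d.\ uniform on $(0,u)$. If $Q(u)=0$, then $S_n/V_n=0$. Otherwise a constant multiple of the reordered sample is a capped sample. If $X$ is unimodal and $Q(u)>0$, then $|X|$ has no atom at $Q(u)$. So $\xi$ is a multiple of $X$ conditioned on $|X|\le Q(u)$, and is unimodal.
\end{proof}

\begin{lemma}\label{large}
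For all sufficiently large $x$, every capped sample with $\kappa\ge x^{-5}$ satisfies $P(S\ge xV)\le\Psi(x)$.
\end{lemma}

\begin{proof}[\bf Proof.]
We first treat fixed weights, combining exponential tilting with the Berry--Esseen theorem as in Pinelis (2012). Let $R=\sum w_j\epsilon_j$ with $w_j\ge0$ and $\sum w_j^2=1$. Put $K=\sum w_j^4$, $r=x^2\sqrt K$ and
$$
D=\sum\big(x^2w_j^2/2-\log\cosh xw_j\big).
$$
Since $u^2/2-\log\cosh u\ge cu^4/(1+u^2)$ and $x^2w_j^2\le r$, we have $D\ge cr^2/(1+r)$. If $\widetilde E$ denotes expectation after tilting by $e^{xR}$, then
$$
P(R\ge x)=e^{-x^2/2-D}\,\widetilde Eh(R-x),\qquad h(u)=e^{-xu}{\bf 1}(u\ge0).
$$
If $K>x^{-3}$, then $D\ge c\sqrt x$, and so $P(R\ge x)\le\Psi(x)/2$.

Let $K\le x^{-3}$. Under the tilted law the summands are independent, and their third absolute central moments add up to at most $8\sqrt K$. The variable $R-x$ has mean $\sum w_j\tanh xw_j-x\le0$ and variance $\sigma^2\in[1-x^2K,1]$. On $[0,\infty)$ the normal density with this mean and variance is at most $\varphi/\sigma$. As $h$ has total variation $2$, the Berry--Esseen theorem gives $\widetilde Eh(R-x)\le\sigma^{-1}e^{x^2/2}\Psi(x)+C\sqrt K$. Hence
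$$
P(R\ge x)/\Psi(x)\le e^{-D}(1+Cx\sqrt K)\le\exp\{Cr/x-cr^2/(1+r)\}.
$$
Altogether, for large $x$,
\begin{equation}\label{cond}
\frac{P(R\ge x)}{\Psi(x)}\le\begin{cases}1-c/x,&K\ge x^{-5}/512,\\ 1+Cx^{-3/2},&K<x^{-5}/512.\end{cases}
\end{equation}

We apply this conditionally on the $|\xi_j|$, with $w_j=|\xi_j|/V$. The sum $\sum\xi_j^4$ has mean $\kappa$ and variance at most $\eta^4\kappa\le\kappa^2$. By the Paley--Zygmund inequality it is at least $\kappa/2$ with probability at least $1/8$. Also $P(V^2>16)\le1/16$. Thus $P(K\ge\kappa/512)\ge1/16$, and (\ref{cond}) yields
$$
P(S\ge xV)/\Psi(x)\le1-c/(16x)+Cx^{-3/2}\le1 .\qedhere
$$
\end{proof}

It remains to treat capped samples with $\kappa\le x^{-5}$. For these,
\begin{equation}\label{small}
n\ge x^5,\qquad x\eta\le x^{-1/4},\qquad t_0:=\log(1/\kappa)\ge5\log x .
\end{equation}
Following Shao (1997), we replace $V$ by a linear function of $V^2$. Put
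$$
L=S-\frac x2(1+V^2)+x^2\kappa,\qquad \Delta=\frac{V^2-1}{\sqrt\kappa},
$$
and for $s\in\{-1,0,1\}$ define
$$
\rho_s(B)=e^{x^2/2}E[e^{xL+s\Delta};\,L\in B],\qquad f_s(t)=\int e^{itu}\rho_s(du).
$$
Let $\zeta_j=\xi_j-x\xi_j^2/2$, $\zeta=\xi-x\xi^2/2$ and $g_s(y)=\exp(xy-x^2y^2/2+sy^2/\sqrt\kappa)$. By independence,
\begin{equation}\label{prod}
f_s(t)=\exp\Big\{(x+it)x^2\kappa-\frac{itx}2-\frac s{\sqrt\kappa}\Big\}\prod_{j=0}^mE\big[g_s(\xi_j)e^{it\zeta_j}\big].
\end{equation}
Note that $\xi_j^2\le\sqrt\kappa$. Using symmetry, the bound $\cosh u\le e^{u^2/2}$, and the bound $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $f_s(0)\le\exp(x^3\kappa+s^2)$. Consequently,
\begin{equation}\label{chi}
|f_s(t)|\le e^{x^3\kappa+s^2}|\chi_s(t)|^m,\qquad \chi_s(t):=\frac{E[g_s(\xi)e^{it\zeta}]}{Eg_s(\xi)} .
\end{equation}
Let $(\xi',\zeta')$ be an independent copy of $(\xi,\zeta)$ and $\beta=tx(\xi^2-\xi'^2)/2$. Since $c\le g_s(\xi)\le C$, averaging over the signs of $\xi$ and $\xi'$ gives
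\begin{align*}
1-|\chi_s(t)|^2&\ge cE[1-\cos t(\zeta-\zeta')]=cE[1-\cos t\xi\,\cos t\xi'\,\cos\beta]\\
&\ge\frac c2\,E[\sin^2t\xi+\sin^2\beta].
\end{align*}
Hence, for all real $t$,
\begin{equation}\label{crude}
|f_s(t)|\le C\exp\Big\{-cmE\sin^2t\xi-cmE\sin^2\frac{tx(\xi^2-\xi'^2)}2\Big\}.
\end{equation}
In particular, since $\sin^2u\ge u^2-u^4/3$,
\begin{equation}\label{gauss}
|f_s(t)|\le Ce^{-ct^2},\qquad |t|\le t_0 .
\end{equation}

\begin{lemma}\label{invert}
Suppose that $\kappa\le x^{-5}$, that $\kappa^{-1/2}\le\tau\le1/(x^2\kappa)$, and that
\begin{equation}\label{hyp}
\int_{t_0}^\tau|f_s(t)|\,dt\le x^{-21},\qquad s=-1,0,1 .
\end{equation}
Then, with $J=\int_{t_0}^\tau|f_0(t)|\,t^{-1}dt$,
\begin{equation}\label{key}
\frac{P(S\ge xV)}{\Psi(x)}\le1-(1+o(1))\frac{x^4\kappa}{12}+(1+o(1))\Big(\frac{\pi x}\tau+\sqrt{\frac2\pi}\,xJ\Big).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof.]
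We have $\{S\ge xV\}=\{L\ge x^2\kappa-x(V-1)^2/2\}$ and $(V-1)^2\le\min(\kappa\Delta^2,\sqrt\kappa|\Delta|)$. Thus on the event $\{S\ge xV,\ L<0\}$,
$$
\Delta^2>2x,\qquad L\ge-\Delta^2/\tau,\qquad xL\ge-|\Delta|/2 .
$$
Split this event according to $j-1\le|\Delta|<j$. On the $j$th part, $e^{xL+|\Delta|}\ge e^{(j-1)/2}$. By (\ref{gauss}) and (\ref{hyp}) we have $\int_{-\tau}^\tau|f_s|\le C$, so (\ref{sm2}) gives
\begin{align}
e^{x^2/2}P(S\ge xV,\ L<0)&\le\sum_{j>\sqrt{2x}}e^{-(j-1)/2}(\rho_1+\rho_{-1})\big([-j^2/\tau,0]\big)\nonumber\\
&\le\frac C\tau\sum_{j>\sqrt{2x}}j^2e^{-j/2}=\frac{o(1)}\tau .\label{rem}
\end{align}

Now let $|t|\le t_0$ and $z=x+it$. Then $|z|\eta=o(1)$, and by symmetry
$$
Ee^{z\zeta_j}=E\exp\Big\{\frac{izt}2\,\xi_j^2-\frac{z^4}{12}\,\xi_j^4+O(|z\xi_j|^6)\Big\}.
$$
Expanding the exponential and the logarithm, and using $(E\xi_j^2)^2\le E\xi_j^4$, we get
$$
\log Ee^{z\zeta_j}=\frac{izt}2E\xi_j^2-\frac{z^4}{12}E\xi_j^4+O\big((|z|^2t^2+|z|^6\eta^2)E\xi_j^4\big).
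$$
Insert this in (\ref{prod}) and use $\eta^2\le x^{-5/2}$. Both $\kappa x^4$ and $\kappa x^{7/2}(1+t_0)^6\le\kappa^{3/10}(1+t_0)^6$ are $o(1)$, so
\begin{equation}\label{low}
f_0(t)=e^{-t^2/2}\Big\{1-\frac{x^4\kappa}{12}+O\big(\kappa x^{7/2}(1+|t|)^6\big)\Big\},\qquad|t|\le t_0 .
\end{equation}
Together with (\ref{hyp}), this gives $\int_{-\tau}^\tau|f_0|=\sqrt{2\pi}+o(1)$. Moreover,
$$
\frac1{2\pi}\int_{\bf R}\frac{e^{-t^2/2}}{x+it}\,dt=e^{x^2/2}\Psi(x)=\frac{1+o(1)}{\sqrt{2\pi}\,x},
$$
and the range $|t|>t_0$ contributes $O(\kappa/x)$ to this integral. As $x/\tau=o(1)$, it follows from (\ref{sm1}) and (\ref{low}) that
\begin{align*}
e^{x^2/2}P(L\ge0)&=\int_{[0,\infty)}e^{-xu}\rho_0(du)\\
&\le e^{x^2/2}\Psi(x)\Big\{1-\frac{x^4\kappa}{12}+O(\kappa x^{7/2})\Big\}+\frac J\pi+(1+o(1))\frac{\sqrt{2\pi}}{2\tau}.
\end{align*}
Adding (\ref{rem}) and dividing by $e^{x^2/2}\Psi(x)$ yields (\ref{key}).
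\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}.]
The case $n=1$ is trivial for $x>1$. By Lemmas \ref{cap} and \ref{large}, it suffices to bound $P(S\ge xV)$ for a capped sample with $\kappa\le x^{-5}$. Fix $\gamma\in(0,1/4)$. In this proof $x$ is large depending on $\gamma$, and $c_\gamma>0$ depends only on $\gamma$. Put
$$
\tau=\min\{1/(x^2\kappa),\ (\pi-2\gamma)\sqrt n\},
$$
and note that $\tau\ge\kappa^{-1/2}$.

We shall truncate at two levels $M\ge\sqrt x$. For given $M$ let $\nu(B)=mP(\xi\in B,\ \xi^2\le M\kappa)$, and define $v,k,\psi$ as in Lemma \ref{peak}. Then
\begin{equation}\label{vk}
1-\eta^2-1/M\le v\le1,\qquad \omega:=k^{-1/2}\ge\kappa^{-1/2}.
\end{equation}
Since $v=1-o(1)$, Lemma \ref{peak}(a) with a sufficiently small $a=a(\gamma)$ gives
\begin{equation}\label{first}
\psi(t)\ge c_\gamma t^2,\qquad |t|\le(2\pi-\gamma)\omega .
\end{equation}

{\it Step 1: proof of (\ref{hyp}).} Take $M=\sqrt x$. We have $mE\sin^2t\xi\ge\psi(2t)/2$. So by (\ref{crude}) and (\ref{first}), $|f_s(t)|\le Ce^{-c_\gamma t^2}$ for $0\le t\le(\pi-\gamma)\omega$.

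Suppose that $(\pi-\gamma)\omega<t\le\tau$. The definition of $\tau$ then forces $nk\ge1+\gamma/2$. When both $\xi^2$ and $\xi'^2$ are at most $M\kappa$, we have $|tx(\xi^2-\xi'^2)|\le x^{-1/2}$. Also $p:=P(\xi^2\le M\kappa)\ge1-1/(mM\kappa)\ge1-2/M$. Therefore
$$
mE\sin^2\frac{tx(\xi^2-\xi'^2)}2\ge ct^2x^2\Big(pk-\frac{v^2}m\Big)\ge c_\gamma t^2x^2k ,
$$
and (\ref{crude}) gives $|f_s(t)|\le C\exp\{-c\psi(2t)-c_\gamma x^2t^2/\omega^2\}$. By Lemma \ref{peak}(b), the integral of $e^{-c\psi(2t)}$ over any interval of length $\omega$ is at most $C$. Summing over the intervals $[j\omega,(j+1)\omega]$, we obtain
$$
\int_{t_0}^\tau|f_s(t)|\,dt\le C\int_{t_0}^\infty e^{-c_\gamma t^2}dt+C\sum_{j\ge1}e^{-c_\gamma j^2x^2}.
$$
As $t_0\ge5\log x$, this proves (\ref{hyp}) for large $x$.

{\it Step 2: a sharp bound for $J$.} Write $q=e^{-\pi^2x^2/2}$. We claim that
\begin{equation}\label{J}
J\le\frac1{x\tau}+2\kappa+(1+C\gamma)\,q\sqrt{\frac\kappa{2\pi}} .
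\end{equation}
Put $\tau_1=x^{-20}\tau$. By (\ref{hyp}), the range $t\ge\tau_1$ contributes at most $1/(x\tau)$ to $J$. We may therefore assume that $\tau_1>t_0$. Then $\tau>x^{20}$, so that $\kappa\le x^{-22}$ and $x\eta\le x^{-4}$. From now on take $M=x^4$, which gives $v\ge1-2x^{-4}$.

Let $t_0\le t\le\tau_1$, so that $t^2/n\le Cx^{-40}$. Write $\chi_0(t)=1-r_1+ir_2$ with $r_1,r_2$ real. Then $0\le r_1\le Ct^2E\xi^2\le1/2$, whence
$$
|\chi_0(t)|\le(1-r_1)(1+4r_2^2)^{1/2}\le\exp(-r_1+2r_2^2).
$$
We have $E\sin t\xi=0$ and $|g_0(\xi)\sin t\zeta-\sin t\xi|\le Ctx\xi^2$. Hence $mr_2^2\le Ct^2x^2/m=o(1)$. Since $g_0(\xi)=1+O(x^{-4})$, symmetry gives
$$
mr_1\ge(1-Cx^{-4})\,mE\big[1-\cos t\xi\,\cos(tx\xi^2/2)\big].
$$
On $\{\xi^2\le M\kappa\}$ the number $b=tx\xi^2/2$ is at most $x^{-17}$, and so
$$
1-\cos t\xi\,\cos b=(1-\cos t\xi)\cos b+(1-\cos b)\ge(1-x^{-4})\big(1-\cos t\xi+b^2/2\big).
$$
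Combining these bounds with (\ref{chi}), we find that, with $\theta=1-Cx^{-4}$,
\begin{equation}\label{fine}
|f_0(t)|\le(1+o(1))\exp\Big\{-\theta\Big(\psi(t)+\frac{x^2t^2}{8\omega^2}\Big)\Big\},\qquad t_0\le t\le\tau_1 .
\end{equation}

We divide $[t_0,\tau_1]$ into three ranges. By (\ref{first}), the range $t\le(2\pi-\gamma)\omega$ contributes at most $2\int_{t_0}^\infty e^{-c_\gamma t^2}dt\le2\kappa$ to $J$. By Lemma \ref{peak}(b), applied to intervals of length $\omega$, the range $t\ge(2\pi+\gamma)\omega$ contributes at most
$$
\frac C\omega\sum_{j\ge0}\exp\{-\theta(2\pi+\gamma+j)^2x^2/8\}=o(1)\,\frac q\omega .
$$
In the remaining range $|t-2\pi\omega|\le\gamma\omega$ we have $t\ge\omega\ge x^{11}$. Lemma \ref{peak}(a) with $a=x^2/(8\gamma t^2)$ gives
$$
\theta\Big(\gamma\psi(t)+\frac{x^2t^2}{8\omega^2}\Big)\ge\theta v\Big(\frac{\pi^2x^2}2-\frac{\pi^6x^4}{8\gamma t^2}\Big)=\frac{\pi^2x^2}2-o(1).
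$$
We apply Lemma \ref{peak}(b) to the factor $e^{-\theta(1-\gamma)\psi(t)}$ that is left in (\ref{fine}). This range then contributes at most
$$
(1+o(1))\,\frac q{(2\pi-\gamma)\omega}\,\Big(\frac{2\pi}{(1-\gamma)(1-\gamma^2/3)}\Big)^{1/2}.
$$
Since $1/\omega\le\sqrt\kappa$, the claim (\ref{J}) follows.

{\it Step 3: conclusion.} Insert (\ref{J}) in (\ref{key}), and use $1/\tau\le x^2\kappa+1/((\pi-2\gamma)\sqrt n)$. For large $x$ we get
$$
\frac{P(S\ge xV)}{\Psi(x)}\le1+(1+C\gamma)\frac x{\sqrt n}+(1+C\gamma)\frac{xq}\pi\sqrt\kappa-(1-\gamma)\frac{x^4}{12}\,\kappa .
$$
The maximum of the last two terms over $\kappa\ge0$ is $(1+C\gamma)^2(1-\gamma)^{-1}\delta(x)$. Choosing $\gamma$ small in terms of $\varepsilon$ completes the proof.
\end{proof}

For Theorem \ref{th2} we need one more lemma. Let $B_j$ be the sum of $j$ independent random signs, let $N$ be an independent Poisson variable with mean $\lambda$, and put
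$$
p(\lambda,x)=P(B_N>x\sqrt N).
$$
Write $\saw(u)=u-[u]-1/2$ and $d_j=2\saw((x\sqrt j+j)/2)$. The first expansion below is of the classical lattice type [cf.\ Esseen (1945)]; we derive it in the uniform version that we need.

\begin{lemma}\label{poisson}
Uniformly in $x>0$, $j\ge1$ and $\lambda\ge2$,
\begin{align}
P(B_j>x\sqrt j)&=\Psi(x)+\varphi(x)\Big\{\frac{d_j}{\sqrt j}-\frac{x^3}{12j}+O\Big(\frac xj\Big)\Big\}+O(j^{-3/2}),\label{binom}\\
p(\lambda,x)&=\Psi(x)+\varphi(x)\Big\{\frac{H_x(x\sqrt\lambda)}{\sqrt\lambda}-\frac{x^3}{12\lambda}+O\Big(\frac{1+x}\lambda\Big)\Big\}+O(\lambda^{-3/2}),\label{pois}
\end{align}
where
$$
H_x(y)=-\sum_{l\ge1}\frac{\sin2\pi ly}{\pi l}\,e^{-\pi^2l^2x^2/2}.
$$
\end{lemma}

\begin{proof}[\bf Proof.]
The number $\ell=x\sqrt j-d_j$ is a nonnegative integer whose parity is opposite to that of $j$, and $\{B_j>x\sqrt j\}=\{B_j>\ell\}$. Summing the inversion formula for the atoms of $B_j$ in $(-\ell,\ell)$ gives
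$$
P(B_j>\ell)=\frac12-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\sin\ell t}{\sin t}\cos^jt\,dt .
$$
For $|t|\le\pi/2$ and $r=t\sqrt j$, Taylor's formula and the bound $\cos t\le e^{-t^2/2}$ give
$$
\frac t{\sin t}\cos^jt=e^{-r^2/2}\Big(1+\frac{r^2}{6j}-\frac{r^4}{12j}\Big)+O(j^{-2}r^4e^{-r^2/4}).
$$
Hence, with $u=\ell/\sqrt j=x-d_j/\sqrt j$,
$$
P(B_j>\ell)=\Psi(u)-\frac{(u^3-u)\varphi(u)}{12j}+O(j^{-2}).
$$
Expanding about $x$, with $|d_j|\le1$, proves (\ref{binom}).

In proving (\ref{pois}) we may assume that $\lambda$ is large. We average (\ref{binom}) over $j=N$. The event $\{N<\lambda/2\}$ has probability $O(\lambda^{-3/2})$. On its complement, the expectations of $|N^{-1/2}-\lambda^{-1/2}|$ and $|N^{-1}-\lambda^{-1}|$ are $O(\lambda^{-1})$ and $O(\lambda^{-3/2})$, respectively. So it suffices to show that
\begin{equation}\label{dN}
Ed_N=H_x(x\sqrt\lambda)+O((1+x)/\sqrt\lambda).
\end{equation}

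Let $Y=\sqrt\lambda+G/2$. For $r=0,1$ let $N_r$ be the integer of parity $r$ nearest to $Y^2$. If $y=(j-\lambda)/\sqrt\lambda$ satisfies $|y|\le\lambda^{1/6}$, then Stirling's formula and the density of $Y^2$ show that both $P(N=j)$ and $\frac12P(|Y^2-j|<1)$ equal
$$
\lambda^{-1/2}\varphi(y)\{1+O((1+|y|^3)/\sqrt\lambda)\}.
$$
The other values of $j$ carry mass $O(\lambda^{-1/2})$ in both cases. Thus the law of $N$ is within $O(\lambda^{-1/2})$, in total variation, of the equal mixture of the laws of $N_0$ and $N_1$. It follows that
$$
Ed_N=\sum_{r=0}^1E\saw\big((x\sqrt{N_r}+r)/2\big)+O(\lambda^{-1/2}).
$$
Outside an event of probability $O(e^{-\lambda/2})$ we have $Y\ge\sqrt\lambda/2$, and then $|\sqrt{N_r}-Y|\le2/\sqrt\lambda$. Replacing $\sqrt{N_r}$ by $Y$ then changes the value of $\saw$ by at most $x/\sqrt\lambda$, unless $Y$ is within $2/\sqrt\lambda$ of $(2{\bf Z}-r)/x$. The latter event has probability $O((1+x)/\sqrt\lambda)$, since the density of $Y$ is bounded and unimodal. Finally, $\saw(u/2)+\saw((u+1)/2)=\saw(u)$, and the Fourier series of $\saw$ gives $E\saw(xY)=H_x(x\sqrt\lambda)$. This proves (\ref{dN}).
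\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}.]
The upper bounds follow from Theorem \ref{th1}. For $T_n$ we also use (\ref{student}), the fact that $x_n\to x$, and the continuity of $\Psi$ and $\delta$. We turn to the lower bounds.

(a) Let $n$ run through the even integers in $[e^{2x^2},4e^{2x^2}]$. For large $x$, the number $x\sqrt n/2$ then increases by more than $2$ in all, in steps that are $o(1)$. So we can choose $n$ with $d_n=1-o(1)$. For this $n$ we have $\delta(x)=o(x/\sqrt n)$ and $n^{-1}=o(\varphi(x))$, and (\ref{binom}) gives the assertion.

(b) Fix $\lambda>0$ and put $n_j=[\lambda2^{j^2}]$. In a sample of size $n_j$ from $X^*$, the number of observations of modulus $b_j$ converges in distribution to $N$ as $j\to\infty$. The probability that a larger observation occurs tends to zero. The smaller observations are negligible, because they are symmetric and
$$
n_jb_j^{-2}E[X^{*2};\,|X^*|<b_j]\le\lambda\sum_{i<j}i!/j!\to0 .
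$$
Hence $(S_{n_j}/b_j,\,V_{n_j}/b_j)$ converges in distribution to $(B_N,\sqrt N)$. The same holds for $X^*+G$, as $n_j/b_j^2\to0$. By the portmanteau theorem and (\ref{student}), both $\limsup_nP(S_n/V_n\ge x)$ and $\limsup_nP(T_n\ge x)$ are at least $\sup_\lambda p(\lambda,x)$.

Now restrict $\lambda$ by $x\sqrt\lambda\in{\bf Z}+3/4$. With $q=e^{-\pi^2x^2/2}$,
$$
H_x(x\sqrt\lambda)=\frac1\pi\Big(q-\frac{q^9}3+\frac{q^{25}}5-\cdots\Big)>0 .
$$
For fixed $x>0$, (\ref{pois}) shows that $p(\lambda,x)>\Psi(x)$ for all large $\lambda$ of this form. This proves (\ref{strict}).

For $x\to\infty$, choose such a $\lambda$ with $\sqrt\lambda=\pi x^3/(6q)+O(1/x)$. Then $\lambda^{-3/2}=O(q^3)=o(\varphi(x)q^2x^{-3})$, and (\ref{pois}) becomes
$$
p(\lambda,x)-\Psi(x)=\frac{\varphi(x)q^2}{\pi^2x^3}\,(6-3+o(1))=(1+o(1))\,\Psi(x)\delta(x).
$$
This proves (\ref{floor}).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}.]
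We have just seen that $A_2(x)\ge A_1(x)\ge\sup_\lambda p(\lambda,x)$. The compound Poisson process with rate $\lambda$ and jumps $\pm1$ shows that also $A_3(x)\ge\sup_\lambda p(\lambda,x)$. This gives the lower bounds. The upper bounds for $A_1$ and $A_2$ follow from (\ref{student}) and Theorem \ref{th1}.

Let $Z$ be a symmetric L\'evy process, and apply Theorem \ref{th1} to the increments $Z(j/n)-Z((j-1)/n)$, $1\le j\le n$. Their sum is $Z(1)$, and the sum of their squares tends to $[Z]_1$ in probability. Hence, for $x>y\ge x_\varepsilon$,
$$
P\big(Z(1)/\sqrt{[Z]_1}\ge x\big)\le\Psi(y)\{1+(1+\varepsilon)\delta(y)\}.
$$
Letting $y\uparrow x$ gives the upper bound for $A_3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}.]
By Lemmas \ref{cap} and \ref{large}, we need only consider a capped sample with unimodal $\xi$ and $\kappa\le x^{-5}$. By Khintchine's representation [cf.\ Feller (1971), Section V.9], $\xi$ is distributed as $YU$, where $U$ is uniform on $(-1,1)$ and independent of $Y$. Therefore
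$$
E\sin^2t\xi=\frac12E\Big(1-\frac{\sin2tY}{2tY}\Big)\ge cE\min(t^2Y^2,1)\ge cE\min(t^2\xi^2,1),
$$
where $(\sin u)/u$ is taken to be $1$ at $u=0$. The function $mE\min(t^2\xi^2,1)$ is nondecreasing in $|t|$. For $t^2\le1/(4\kappa)$ it is at least $(1-\eta^2)t^2-\kappa t^4\ge t^2/2$. So (\ref{crude}) gives
$$
|f_s(t)|\le C\exp\{-c\min(t^2,1/\kappa)\},\qquad t\in{\bf R}.
$$
Take $\tau=1/(x^2\kappa)$. For large $x$ we get $\int_{t_0}^\tau|f_s|\le\kappa^5$, so that (\ref{hyp}) holds and $J\le\kappa$. Lemma \ref{invert} now yields
$$
\frac{P(S\ge xV)}{\Psi(x)}\le1-(1+o(1))\frac{x^4\kappa}{12}+Cx^3\kappa\le1
$$
for all $x$ above an absolute constant.
\end{proof}

\end{document}
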